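# Sample Complexity of Model Consistency for Learning with Mirror-Stratifiable Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fadili, Garrigos, Malick and Peyré proved that least squares with a mirror-stratifiable regularizer eventually selects a model lying between the true one and an enlarged one given by a dual certificate. Their theorem needs no irrepresentable condition, but it is asymptotic and the dimension is fixed. We bound the number of samples needed for this conclusion. For sub-Gaussian data, the bound covers every mirror-stratifiable regularizer and every covariance, and it can be much smaller than the dimension. Degeneracy enters through the Gaussian width of a set of nearly critical directions. This term is necessary: on some well-conditioned Gaussian designs, the Lasso has a sharp threshold that is quadratic in the sparsity. In fixed dimension, we also obtain the original conclusion under weaker moment assumptions, uniformly in the regularization parameter, and with an unimprovable constant in the lower limit on this parameter.

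## 1 Introduction

**Regularized least squares.** Let $(x,y)\in\mathbb R^p\times\mathbb R$ be square integrable, let $C=\mathbb E[xx^\top]$, and let $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. The target $w_0$ is the simplest minimizer of the quadratic risk, that is, the solution of
$$\min\{R(w):\ Cw=\mathbb E[yx]\}.\tag{$P_0$}$$
It is estimated from i.i.d. copies $(x_i,y_i)_{i\le n}$ of $(x,y)$ by a solution $\widehat w$ of
$$\min_{w\in\mathbb R^p}\ \lambda R(w)+\frac1{2n}\sum_{i=1}^n(\langle x_i,w\rangle-y_i)^2.\tag{$P_{\lambda,n}$}$$

**Tracking the structure with finitely many samples.** Guarantees that $\widehat w$ has the support or rank of $w_0$ rely on an irrepresentable condition, which correlated features often violate. Fadili et al. (2019, Theorem 1) showed that, without this condition, the structure of $\widehat w$ is still trapped between two explicit models once $n$ is large. They did not quantify how large. Their proof waits until the empirical covariance has the same range as $C$, so it cannot reach the regime $n<\operatorname{rank}C$. Our first goal is an explicit sample size that covers this regime.

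**The cost of degeneracy.** Under the irrepresentable condition, the Lasso with Gaussian design finds an $s$-sparse support from order $s\log p$ samples (Wainwright, 2009). One might expect the same number to suffice for the enlarged model. Our second goal is to show that it does not, and to measure the extra cost.

**Paper organization.** Section 2 recalls the class of regularizers. Section 3 states the results and compares them with earlier work. Section 4 outlines the proofs, which are given in full in the supplementary material. Section 5 evaluates the bounds for sparse and low-rank regularization.

## 2 Low-complexity models

**Stratifications.** A stratification is a finite partition such that a stratum $M$ meeting $\operatorname{cl}M'$ is contained in $\operatorname{cl}M'$. We then write $M\le M'$. The stratum containing $w$ is $M_w$. By finiteness, $M_{w'}\ge M_w$ for all $w'$ of the stratified set that are close enough to $w$.

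**Mirror-stratifiable regularizers.** Put $\mathcal J_R(M)=\bigcup_{w\in M}\operatorname{ri}\partial R(w)$, and let $R^*$ be the conjugate of $R$.

**Definition 1** (Fadili et al., 2018). $R$ is *mirror-stratifiable* if there are stratifications of $\operatorname{dom}\partial R$ and $\operatorname{dom}\partial R^*$ between which $\mathcal J_R$ is a bijection with inverse $\mathcal J_{R^*}$, and $M\le M'\iff\mathcal J_R(M)\ge\mathcal J_R(M')$. The dual stratum containing $\eta$ is written $M^*_\eta$.

**Example 1.** For the $\ell_1$ norm we use the sign patterns as primal strata. The dual strata are the open faces of $[-1,1]^p$. For the nuclear norm, a primal stratum fixes the rank and a dual stratum fixes the number of singular values equal to $1$. Group norms and all polyhedral functions also belong to the class.

**Notation.** We write $\|a\|_A=\langle Aa,a\rangle^{1/2}$, and $C^\dagger$ is the pseudo-inverse. The vector $g$ is standard Gaussian, and $\operatorname{gw}(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$ is the Gaussian width. The letter $c$ denotes positive absolute constants.

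## 3 Main results

Our standing hypothesis is
$$\begin{cases}R\text{ is mirror-stratifiable},\\ w_0\text{ is the unique solution of }(P_0),\\ K:=\partial R(w_0)\cap\operatorname{Im}C\neq\emptyset.\end{cases}\tag{$H_M$}$$
The last line is implicit in Fadili et al. (2019), since it is needed to define the dual certificate
$$\eta_0=\operatorname{argmin}\{\|\eta\|_{C^\dagger}:\eta\in K\}.$$
We say that *enlarged model consistency* holds if $(P_{\lambda,n})$ has a solution and every solution satisfies
$$M_{w_0}\le M_{\widehat w}\le\mathcal J_{R^*}(M^*_{\eta_0}).\tag{1}$$

The sample size depends on the following quantities.

- **Dimension of the enlarged model.** Let $V=\{v:\eta_0\pm tv\in K\text{ for some }t>0\}$, the direction space of the smallest face of $K$ containing $\eta_0$. Put $k=\operatorname{rank}C-\dim V$.
- **Margin.** Choose a norm $\Omega$ on $\mathbb R^p$ with $\Omega\le\|\cdot\|_{C^\dagger}$ on $\operatorname{Im}C$, and a number $\omega\ge\mathbb E\,\Omega(C^{1/2}g)$. Let $\delta>0$ satisfy the two conditions below, as every small enough $\delta$ does:
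$$\begin{aligned}M^*_\eta&\ge M^*_{\eta_0}&&\text{if }\eta\in\operatorname{dom}\partial R^*\text{ and }\Omega(\eta-\eta_0)<\delta,\\ \eta_0+v&\in K&&\text{if }v\in V\text{ and }\Omega(v)\le\delta.\end{aligned}\tag{2}$$
- **Critical width.** Let $\mathcal T$ be the closed cone generated by $K-\eta_0$. Put $\gamma=\operatorname{gw}((C^\dagger)^{1/2}\Gamma)$, where
$$\Gamma=\{a\in\mathcal T:\ C^\dagger a\perp V,\ \ \|a\|_{C^\dagger}\le1,\ \ \langle C^\dagger\eta_0,a\rangle\le\delta\}.$$
- **Effective noise.** Put $\epsilon=y-\langle x,w_0\rangle$, $\sigma^2=\mathbb E\epsilon^2$ and $\tau^2=\sigma^2/\lambda^2+\|\eta_0\|_{C^\dagger}^2$. Note that $\mathbb E[\epsilon x]=0$.

The set $\Gamma$ consists of the directions in which $\eta_0$ can leave its face at small first-order cost. It lies in a subspace of dimension $\dim K-\dim V$, so
$$\gamma^2\le\dim K-\dim V.\tag{3}$$
In particular, $\gamma=0$ under the irrepresentable condition $\eta_0\in\operatorname{ri}\partial R(w_0)$.

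### 3.1 Model consistency with an explicit sample size

**Theorem 1.** *Assume $(H_M)$. There is $\lambda_0>0$, depending only on $R,w_0,C,\Omega,\delta$, with the following property. Let $0<\lambda\le\lambda_0$, $0<\alpha<1$ and*
$$\ell=\omega^2+\gamma^2+\log(2/\alpha).$$
*Enlarged model consistency holds with probability at least $1-\alpha$ in each of the following cases.*

*(i) For some $\kappa\ge1$, one has $\|\epsilon\|_{\psi_2}\le\kappa\sigma$ and $\|\langle x,a\rangle\|_{\psi_2}\le\kappa\|a\|_C$ for all $a$, and*
$$n\ge c\kappa^4\big[(1+\tau/\delta)^2\,\ell+(1+\tau/\delta)\,k\big].$$

*(ii) The pair $(x,y)$ is centered Gaussian, and*
$$n\ge c\big[(1+\tau/\delta)^2\,\ell+k\big].$$

The covariance may be singular and $R$ may encode constraints. In case (i), the noise may depend on $x$. For the $\ell_1$ and nuclear norms, Section 5 gives explicit values of $\lambda_0$.

### 3.2 A sharp threshold

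Let $1\le d\le s$, $s\ge2$ and $p\ge2(s+d+1)$. Split the coordinates into $S$, $D$, $\{*\}$ and $O$, with $|S|=s$ and $|D|=d$. For a standard Gaussian vector $\xi$ and $b=\sqrt{1-1/s}$, set
$$x_j=\xi_j\ \ (j\in S\cup O),\qquad x_j=\frac1s\sum_{i\in S}\xi_i+b\,\xi_j\ \ (j\in D),\qquad x_*=\frac1{\sqrt{2d}}\sum_{j\in D}\xi_j+\frac{\xi_*}{\sqrt2}.$$
Take $R=\|\cdot\|_1$, any $w_0$ that is positive on $S$ and zero elsewhere, and independent centered Gaussian noise of variance $\sigma^2\ge0$.

The matrix $C$ has unit diagonal, and its spectrum lies between two positive absolute constants. Moreover $\eta_0=\mathbf 1_{S\cup D}$ and $\tau^2=s+\sigma^2/\lambda^2$. With $\Omega=\|\cdot\|_\infty$, we have $\delta=1$, $k=s+d$ and $\gamma^2\le d$, and we may take $\omega^2=2\log(2p)$.

**Theorem 2.** *In this model, let $s\to\infty$, with all other parameters allowed to depend on $s$. Put*
$$n^\star=\Big(s+\frac{\sigma^2}{\lambda^2}\Big)\max\Big\{2\log p,\ \frac d{4\pi}\Big\}.$$

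*(i) If $\limsup n/n^\star<1$, the probability that some solution satisfies (1) tends to $0$.*

*(ii) If $\liminf n/n^\star>1$ and $\lambda=o(\min_{j\in S}w_{0,j})$, enlarged model consistency holds with probability tending to $1$.*

**Remark 1** (Optimality). For fixed $\alpha$, the bound of Theorem 1(ii) has order $n^\star$ throughout this family. It is therefore optimal there up to a constant, and the term $\gamma^2$ cannot be removed. For $d=s$ and $p=5s$, about $s^2/(4\pi)$ samples are necessary, whatever the value of $\lambda$ and even without noise. This is of order $p^2$.

### 3.3 Model consistency under weak moment assumptions

In fixed dimension, light tails are unnecessary.

**Theorem 3.** *Assume $(H_M)$ and $\varsigma^2:=\sup_{\|a\|_C\le1}\mathbb E[\epsilon^2\langle x,a\rangle^2]<\infty$. For every $\Lambda>\varsigma/\delta$, there is $\lambda_1>0$ such that the following hold.*

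*(i) Almost surely, for all large $n$, enlarged model consistency holds simultaneously for all*
$$\Lambda\sqrt{2\log\log n/n}\le\lambda\le\lambda_1.$$

*(ii) If $\mathbb E\|x\|^4<\infty$, then for all $n$ and $0<\lambda\le\lambda_1$ it fails with probability at most $A/(n\lambda^2)$, where $A$ depends on neither $n$ nor $\lambda$.*

**Remark 2** (The constant is attained). Take $p=1$, $C=1$, $R=\Omega=|\cdot|$, $w_0=0$ and $\delta=1$. Then (1) means $\widehat w=0$, which requires $|n^{-1}\sum_i\epsilon_ix_i|\le\lambda$. By the law of the iterated logarithm, this fails infinitely often at the lower endpoint if $\Lambda<\varsigma/\delta$.

**Remark 3** (Algorithms). The proofs of Theorems 1 and 3 give $M_{\widehat w}\ge M_{w_0}$ and $\Omega(\widehat\eta-\eta_0)<\delta$, where
$$\widehat\eta=\frac1{n\lambda}\sum_i(y_i-\langle x_i,\widehat w\rangle)x_i\in\partial R(\widehat w).$$
Both conditions are open. Hence any sequence in the graph of $\partial R$ that converges to $(\widehat w,\widehat\eta)$ eventually satisfies (1). Our sample sizes thus carry over to the stochastic proximal methods studied by Fadili et al. (2019).

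### 3.4 Relation to previous results

Theorem 1 of Fadili et al. (2019) gives (1) almost surely for large $n$. It assumes that $R$ is bounded below, that $x$ and $y$ have fourth moments, that $\lambda_n\to0$, and that $\lambda_n\sqrt{n/\log\log n}\to\infty$. Theorem 3(i) contains that result and, being uniform in $\lambda$, allows data-driven tuning. Theorem 3(ii) supplies a rate under their own assumptions. Theorems 1 and 2 address the sample size, which they left open.

Under the irrepresentable condition, exact model consistency is known for the Lasso (Zhao and Yu, 2006; Wainwright, 2009), for decomposable penalties (Lee et al., 2015) and for partly smooth ones (Vaiter et al., 2018). Hejný et al. (2024) study the limit law of the selected pattern in fixed dimension.

The closest finite-sample results without that condition concern the Lasso alone. Bach (2009) treats fixed designs away from the hinge points of the regularization path. Javanmard and Montanari (2013) treat Gaussian designs under a generalized irrepresentability condition, with $C^{-1}\eta_0$ bounded away from zero on the extra active coordinates. They identify the enlarged support exactly from order $k\log p$ samples. Under such a separation, Theorem 1 gives (1) within the same order (see Section 5). It also applies with no separation and to non-polyhedral regularizers. Theorem 2 shows that $k\log p$ samples are then no longer enough.

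## 4 Sketch of proofs

Let $A_0=C^{1/2}+P_{\ker C}$, where $P$ denotes an orthogonal projector. All statements are invariant under the change of variables $w\mapsto A_0w$, $x\mapsto A_0^{-1}x$, $\eta\mapsto A_0^{-1}\eta$. For Theorems 1 and 3 we therefore assume that **$C$ is the orthogonal projector onto a subspace $E$**. Then $x_i\in E$ almost surely.

We use the following notation.

- $\widehat C=n^{-1}\sum_ix_ix_i^\top$ and $\|a\|_n=\|a\|_{\widehat C}$.
- $T=E\cap V^\perp$, a subspace of dimension $k$.
- $\mathcal N=\{h\in E:\langle h,\eta-\eta_0\rangle\le0\ \text{for all }\eta\in K\}$ is the normal cone. It satisfies $-\eta_0\in\mathcal N\subset T$.
- $\Omega'$ is any norm on $E$ with $\Omega'\le\|\cdot\|$ and $\mathbb E\,\Omega'(Cg)\le\omega$. One may take $\Omega'=\Omega$; the choice affects only $\lambda_0$.
- $B,B'\subset E$ are the dual unit balls of $\Omega|_E$ and $\Omega'$. They lie in the Euclidean unit ball and have width at most $\omega$.

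The error of the empirical certificate at $w_0+\lambda h$ is
$$\zeta(h)=\frac1n\sum_i\big(\epsilon_i/\lambda-\langle x_i,h\rangle\big)x_i-\eta_0.$$

A primal-dual witness argument needs to know the selected stratum, which is random in degenerate problems. We use instead an approximate first-order solution close to $\mathcal N$.

**Proposition 1.** *There is $\lambda_0>0$, depending only on $R,w_0,C,\Omega,\Omega',\delta$, such that enlarged model consistency holds whenever $\lambda\le\lambda_0$ and the sample satisfies the following two conditions. First,*
$$\tfrac12\|t\|\le\|t\|_n\le2\|t\|\quad(t\in T),\qquad\|a\|_n\le2\quad(a\in B).\tag{4}$$
*Second, for some $z\in T$ and $\beta\in[\frac14,4]$, the point $h=z-\beta\eta_0$ satisfies*
$$\max\Big\{\Omega'(z),\ \sup_{a\in\Gamma}\langle a,z\rangle,\ \Omega(\zeta(h)),\ \|P_T\zeta(h)\|\Big\}\le\frac\delta{100}.\tag{5}$$

**Proposition 2.** *In either case of Theorem 1, these two conditions hold with probability at least $1-\alpha$.*

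Theorem 1 follows by combining the two propositions. In case (i), $h$ is a first-order expansion, in the spirit of Bellec and Kuchibhotla (2019). In case (ii), it comes from the least-squares certificate used by Wainwright (2009) and Candès and Recht (2013), built here on the enlarged model.

In Theorem 2, the term $2\log p$ arises as in Wainwright (2009). The term $d/(4\pi)$ comes from a bias. On $D$ the certificate sits on the boundary of $[-1,1]$, so it can fluctuate in only one direction. The feature $x_*$ adds up these $d$ one-sided errors.

Theorem 3 follows from the monotonicity of $\partial R$ and the law of the iterated logarithm.

## 5 Illustrations for sparse and low-rank regularization

**Setup.** Assume $C\succeq c_0I$ with $c_0>0$. Let $s\ge1$ be the sparsity or rank of $w_0$, and let $w_{\min}$ be its smallest nonzero absolute entry or singular value. Put
$$h_0=-C^{-1}\eta_0,\qquad H=4\,\Omega(h_0)+3\delta/\sqrt{c_0}.$$
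In both cases $K$ contains a point of Euclidean norm $\sqrt s$, so $\tau^2\le\bar\tau^2:=\sigma^2/\lambda^2+s/c_0$. We display the sample sizes for Gaussian data. The values of $\lambda_0$ and the bound (6) are verified in Section A.6.

**The $\ell_1$ norm.** Suppose $C_{jj}\le1$, and let $J=\{j:|\eta_{0,j}|=1\}$. We may take
$$\Omega=\|\cdot\|_\infty,\quad\omega^2=2\log(2p),\quad\delta=1-\max_{j\notin J}|\eta_{0,j}|,\quad k=|J|,\quad\lambda_0=w_{\min}/H,$$
where an empty maximum is $0$. For $m>0$, let $d_m$ count the indices $j\in J\setminus\operatorname{supp}w_0$ with $|h_{0,j}|<m$. Then
$$\gamma\le\sqrt{d_m}+\frac\delta m\sqrt{\frac{2\log(2p)}{c_0}}.\tag{6}$$
Consequently, for $\lambda\le\lambda_0$, we have $\operatorname{supp}w_0\subset\operatorname{supp}\widehat w\subset J$ with probability at least $1-\alpha$ once
$$n\ge c\,\frac{\bar\tau^2}{\delta^2}\Big[d_m+\Big(1+\frac{\delta^2}{m^2c_0}\Big)\log\frac{2p}\alpha\Big]+c\,|J|.$$

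**The nuclear norm.** Consider $p_1\times p_2$ matrices and suppose $C\preceq I$. Let $\bar s$ be the number of singular values of $\eta_0$ equal to $1$. We may take the operator norm for $\Omega$, and
$$\omega=\sqrt{p_1}+\sqrt{p_2},\quad\delta=1-\sigma_{\bar s+1}(\eta_0),\quad k=\bar s(p_1+p_2-\bar s),\quad\lambda_0=\frac{\delta^2w_{\min}}{800\,sH^2}.$$
By (3), $\gamma^2\le(\bar s-s)(p_1+p_2)$. Hence, for $\lambda\le\lambda_0$, we have $s\le\operatorname{rank}\widehat w\le\bar s$ with probability at least $1-\alpha$ once
$$n\ge c\,\frac{\bar\tau^2}{\delta^2}\Big[(\bar s-s+1)(p_1+p_2)+\log\frac2\alpha\Big].$$
When $\bar s-s$, $1/\delta$, $1/c_0$ and $\sigma^2/(s\lambda^2)$ are bounded, this has the order $s(p_1+p_2)$ of the number of parameters.

## 6 Conclusion

Enlarged model consistency holds at an explicit sample size for the whole class of mirror-stratifiable regularizers. The cost of degeneracy is controlled by the critical width, and for the Lasso it can be quadratic in the sparsity. Our matching lower bound concerns the $\ell_1$ norm with Gaussian data. We do not claim that the dependence on $\bar s-s$ is optimal for the nuclear norm.

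## A Supplementary material

Sections A.1–A.4 use the normalization and notation of Section 4. Sections A.5 and A.6 use the original coordinates. Define
$$\Phi_\lambda(a)=\frac{R(w_0+\lambda a)-R(w_0)}\lambda-\langle\eta_0,a\rangle\ge0.$$

### A.1 Technical lemmas

Lemma 1(b) is the argument of Fadili et al. (2018, Theorem 1). Lemmas 1(a) and 2 adapt the convergence analysis of Fadili et al. (2019).

**Lemma 1.**

*(a) The sets $L_t=\{w:\|w-w_0\|_C\le t,\ R(w)\le R(w_0)+t\}$ are compact, and they shrink to $\{w_0\}$ as $t\downarrow0$.*

*(b) If $\eta\in\partial R(w)$ and $\Omega(\eta-\eta_0)<\delta$, then $M_w\le\mathcal J_{R^*}(M^*_{\eta_0})$.*

*(c) There is $t_0>0$ such that, if in addition $\eta\in E$ and $\|w-w_0\|_C\le t_0$, then $M_w\ge M_{w_0}$.*

*Proof.* (a) The $L_t$ are the sublevel sets of a closed convex function, and $L_0=\{w_0\}$ by $(H_M)$. Hence all of them are compact (Rockafellar, 1970, Corollary 8.7.1). They are nested with intersection $\{w_0\}$.

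(b) We have $\eta\in\operatorname{cl}\operatorname{ri}\partial R(w)\subset\operatorname{cl}\mathcal J_R(M_w)$. With (2), this gives $M^*_{\eta_0}\le M^*_\eta\le\mathcal J_R(M_w)$. Apply $\mathcal J_{R^*}$.

(c) We have $R(w)-R(w_0)\le\langle\eta,w-w_0\rangle\le\|\eta\|t_0$, and $\eta$ ranges over a bounded set. By (a), $w$ is arbitrarily close to $w_0$ when $t_0$ is small. ∎

**Lemma 2.** *For $h\in\mathcal N$, the function $\Phi_\lambda+\frac12\|\cdot-h\|_C^2$ has a minimizer $h_\lambda$, and $\|h_\lambda\|_C\le2\|h\|$. As $\lambda\to0$, both $\|h_\lambda-h\|_C$ and $\Phi_\lambda(h_\lambda)$ tend to $0$, uniformly for $h$ in bounded subsets of $\mathcal N$.*

*Proof.* Any point $a$ doing at least as well as $0$ satisfies $\|a\|_C\le2\|h\|$ and $\Phi_\lambda(a)\le\|h\|^2/2$. Thus $w_0+\lambda a\in L_t$ with $t=O(\lambda)$. Lemma 1(a) gives existence, and also $w_0+\lambda h_\lambda\to w_0$ uniformly.

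Put $u=h-Ch_\lambda$. Optimality reads $u\in\partial\Phi_\lambda(h_\lambda)$, that is, $\eta_0+u\in\partial R(w_0+\lambda h_\lambda)$. Since $\Phi_\lambda(0)=0$, the subgradient inequality gives
$$\Phi_\lambda(h_\lambda)+\|u\|^2\le\langle u,h\rangle.$$
Take any sequence with $\lambda\to0$ along which the bounded pair $(u,h)$ converges. The graph of $\partial R$ is closed, so $\eta_0+\lim u\in K$. As $\lim h\in\mathcal N$, the right side has a nonpositive limit. This proves the uniform convergence. ∎

**Lemma 3.** *Let $z\in T$, $\beta\ge\frac14$ and $\sup_{a\in\Gamma}\langle a,z\rangle\le r\le\delta/4$. Then $\operatorname{dist}(z-\beta\eta_0,\mathcal N)\le r$.*

*Proof.* The polar of $\mathcal N$ within $T$ is $\mathcal T\cap T$. So the distance is the supremum of $\langle a,z-\beta\eta_0\rangle$ over $a\in\mathcal T\cap T$ with $\|a\|\le1$. For such $a$, put $t=\langle a,\eta_0\rangle\ge0$. Then $a/\max(1,t/\delta)\in\Gamma$, and therefore
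$$\langle a,z-\beta\eta_0\rangle\le r\max(1,t/\delta)-t/4\le r.\qquad∎$$

Let $\mathcal H$ be the space of random variables $\langle x,a\rangle+t\epsilon$ with the $L^2$ inner product, and let $\langle\cdot,\cdot\rangle_n$ be its empirical version. We identify $a\in E$ isometrically with $\langle x,a\rangle$.

**Lemma 4.** *Assume the tail bounds of Theorem 1(i). Let $A\ni0$ be a symmetric subset of the unit ball of $\mathcal H$. With probability at least $1-\alpha/4$,*
$$\sup_{f,f'\in A}|\langle f,f'\rangle_n-\langle f,f'\rangle|\le c\kappa^2\,\frac{\operatorname{gw}(A)+\sqrt{\log(2/\alpha)}}{\sqrt n},$$
*provided the right side is at most $1$.*

*Proof.* Since $\mathbb E[\epsilon x]=0$, we have $\|f\|_{\psi_2}\le\sqrt2\kappa\|f\|$ on $\mathcal H$. The matrix deviation inequality for independent isotropic sub-Gaussian rows therefore applies (Liaw et al., 2017; Vershynin, 2018, Section 9.1). It states that, for a bounded set $A'\ni0$, with probability at least $1-2e^{-t^2}$,
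$$\sup_{f\in A'}\big|\|f\|_n-\|f\|\big|\le c\kappa^2\,\frac{\operatorname{gw}(A')+t\sup_{f\in A'}\|f\|}{\sqrt n}.$$
Take $A'=A+A$, and use $4\langle f,f'\rangle=\|f+f'\|^2-\|f-f'\|^2$ for both inner products. ∎

### A.2 Proof of Proposition 1

**Choice of $\lambda_0$.** Put $\varrho=\delta/20$. Choose $\lambda_0$ so that the following hold for all $\lambda\le\lambda_0$ and all $\bar h\in\mathcal N$ with $\Omega'(\bar h)\le4\Omega'(\eta_0)+\delta$.

- **(A1)** Some $a_0$ satisfies $Ca_0\in(\varrho/20)B$ and $\Phi_\lambda(\bar h+a_0)\le\varrho^2$.
- **(A2)** If $\eta\in\partial R(w)\cap E$, $\Omega(\eta-\eta_0)<\delta$ and $\|w-w_0-\lambda\bar h\|_C\le\lambda\delta$, then $M_w\ge M_{w_0}$.

These $\bar h$ form a bounded set, and $B$ is a neighborhood of $0$ in $E$. Lemmas 2 and 1(c) therefore provide such a $\lambda_0$.

**Moving into the normal cone.** Let $\bar h$ be the projection of $h$ onto $\mathcal N$. By (5) and Lemma 3, $\|\bar h-h\|\le\delta/100$. Hence $\Omega'(\bar h)\le4\Omega'(\eta_0)+\delta$, and (A1), (A2) apply.

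By (4) and Cauchy–Schwarz, for every $a$,
$$\Omega(\widehat Ca)\le2\|a\|_n,\qquad\|P_T\widehat Ca\|\le2\|a\|_n.\tag{7}$$
Put $\zeta=\zeta(\bar h)=\zeta(h)-\widehat C(\bar h-h)$. Since $\bar h-h\in T$, conditions (4), (5) and (7) give
$$\Omega(\zeta)\le\varrho,\qquad\|P_T\zeta\|\le\varrho.$$

Let $t_1\in T$ solve $P_T\widehat Ct_1=P_T\zeta$, which is possible by (4). Then $\|t_1\|_n^2=\langle\zeta,t_1\rangle\le2\varrho\|t_1\|_n$, so $\|t_1\|_n\le2\varrho$. The vector $v_1=\zeta-\widehat Ct_1$ lies in $V$, and $\Omega(v_1)\le5\varrho\le\delta/2$.

**Growth of the objective.** Write $w=w_0+\lambda(\bar h+a)$. Up to an additive constant, the objective of $(P_{\lambda,n})$ is $\lambda^2f(a)$, where
$$f(a)=\Phi_\lambda(\bar h+a)-\langle\zeta,a\rangle+\tfrac12\|a\|_n^2.\tag{8}$$
By (A1) and (4), $f(a_0)\le2\varrho^2$.

Define the seminorm $|a|=\sup\{\langle v,a\rangle:v\in V,\ \Omega(v)\le1\}$. By (2) and $\bar h\perp V$, we have $\Phi_\lambda(\bar h+a)\ge\langle v,a\rangle$ whenever $v\in V$ and $\Omega(v)\le\delta$. Take $v=v_1+v'$ and maximize over $v'\in V$ with $\Omega(v')\le\delta/2$. This gives
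$$f(a)\ge\tfrac\delta2|a|-2\varrho\|a\|_n+\tfrac12\|a\|_n^2.$$
Thus $f(a)\le2\varrho^2$ implies $\frac\delta2|a|+\frac12(\|a\|_n-2\varrho)^2\le4\varrho^2$, and so
$$\|a\|_n\le5\varrho,\qquad|a|\le2\varrho/5.$$
By Hahn–Banach, $Ca=t+|a|\,a'$ for some $t\in T$ and $a'\in B$. Using (4),
$$\|a\|_C\le2\|t\|_n+|a|\le2\|a\|_n+5|a|\le12\varrho<\delta.$$

**Conclusion.** On the nonempty closed set $\{f\le2\varrho^2\}$, both $\|a\|_C$ and $\Phi_\lambda(\bar h+a)$ are bounded. The set is compact by Lemma 1(a), so minimizers exist.

For any minimizer $a$, we have $\widehat\eta-\eta_0=\zeta-\widehat Ca$. By (7), $\Omega(\widehat\eta-\eta_0)\le11\varrho<\delta$. Lemma 1(b) and (A2) give the two inequalities in (1). ∎

### A.3 Proof of Proposition 2

We use two standard facts. Orthogonal projection does not increase Gaussian width. The width of a union of sets containing $0$ is at most the sum of their widths.

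**Sub-Gaussian data.** Put $f_0=\epsilon/\lambda+\langle x,\eta_0\rangle$ and $\zeta_0=\zeta(-\eta_0)$. Then $\|f_0\|=\tau$, and
$$\langle\zeta_0,a\rangle=\langle f_0,a\rangle_n-\langle f_0,a\rangle\qquad(a\in E).$$
Apply Lemma 4 to the symmetrizations of the two sets
$$\{f_0/\tau\}\cup P_VB\cup P_TB'\cup\Gamma,\qquad\{f_0/\tau\}\cup B\cup\{t\in T:\|t\|\le1\},$$
omitting $f_0/\tau$ if $\tau=0$. With probability at least $1-\alpha/2$, the respective deviations are at most
$$\Delta_1=c\kappa^2\sqrt{\ell/n},\qquad\Delta_2=c\kappa^2\sqrt{(\ell+k)/n}.$$
The assumption on $n$ ensures $\Delta_1\le\Delta_2\le3/4$ and $\tau(\Delta_1+\Delta_2^2)\le\delta/100$. In particular, (4) holds.

Take $\beta=1$ and $z=P_T\zeta_0$, so that
$$\zeta(h)=P_V\zeta_0-(\widehat C-C)z.$$
By the first deviation bound, each of $\Omega'(z)$, $\sup_{a\in\Gamma}\langle a,z\rangle$ and $\Omega(P_V\zeta_0)$ is at most $\tau\Delta_1$. The second gives $\|z\|\le\tau\Delta_2$, and then
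$$\Omega\big((\widehat C-C)z\big)\le\tau\Delta_2^2,\qquad\|P_T(\widehat C-C)z\|\le\tau\Delta_2^2.$$
This proves (5).

**Gaussian data.** Let $X_T$ and $X_V$ be the design matrices in orthonormal bases of $T$ and $V$, and let $e=(\epsilon_i/\lambda)_{i\le n}$. These three objects are independent, and the two matrices have independent standard Gaussian entries.

Let $\mathcal E$ be the event that (4) holds and $\|e\|^2\le4n\sigma^2/\lambda^2$. As $n\ge c(k+\ell)$, Lemma 4 and the chi-square tail bound give $\mathbb P(\mathcal E)\ge1-\alpha/2$.

Put $G=X_T^\top X_T/n$ and
$$z_1=G^{-1}X_T^\top e/n,\qquad h=z_1-G^{-1}\eta_0,\qquad q=e-X_Th.$$
Then $P_T\zeta(h)=0$ and $\zeta(h)=X_V^\top q/n$. On $\mathcal E$,
$$\|q\|^2\le\|e\|^2+n\langle G^{-1}\eta_0,\eta_0\rangle\le4n\tau^2.$$

If $\eta_0\ne0$, take $\eta_0/\|\eta_0\|$ as the first basis vector of $T$, and write $X_T=[X_1,X_2]$, with $X_1$ the first column. Block inversion gives $G^{-1}\eta_0=\beta(\eta_0-z_2)$, where
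$$\beta=(G^{-1})_{11},\qquad z_2=\|\eta_0\|\,\big(0,\ (X_2^\top X_2)^{-1}X_2^\top X_1\big).$$
If $\eta_0=0$, take $\beta=1$ and $z_2=0$. In both cases $h=z-\beta\eta_0$ with $z=z_1+\beta z_2$, and $\beta\in[\frac14,4]$ on $\mathcal E$.

The vectors $z_1$, $z_2$ and $\zeta(h)$ are centered Gaussian conditionally on $X_T$, on $X_2$ and on $(X_T,e)$, respectively. On $\mathcal E$, each conditional covariance is at most $(4\tau^2/n)I$.

Let $Z$ be a centered Gaussian vector with such a covariance, and let $A$ lie in the unit ball. Jensen's inequality and Gaussian concentration give, with probability at least $1-\exp(-t)$,
$$\sup_{a\in A}\langle a,Z\rangle\le\frac{2\tau}{\sqrt n}\big(\operatorname{gw}(A)+\sqrt{2t}\big).$$
Apply this conditionally, on the event that the relevant covariance bound holds, with $t=\log(10/\alpha)$. Use $A=B'$ and $A=\Gamma$ for each of $z_1,z_2$, and $A=B$ for $\zeta(h)$. Outside a further event of probability $\alpha/2$, the left side of (5) is at most $c\tau\sqrt{\ell/n}\le\delta/100$. ∎

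### A.4 Proof of Theorem 3

Put $\Delta_n=\|\widehat C-C\|$ and $m_n=n^{-1}\sum_i\epsilon_ix_i$. Suppose $\Delta_n<1$, so that $\widehat C$ is invertible on $E$. Formula (8) with $\bar h=0$, together with Lemma 1(a), shows that solutions exist.

Take $h=-\eta_0$ in Lemma 2. Then $\eta_\lambda:=-Ch_\lambda$ belongs to $\partial R(w_0+\lambda h_\lambda)$, and it tends to $\eta_0$ as $\lambda\to0$. Any solution $\widehat w=w_0+\lambda(h_\lambda+a)$ satisfies
$$(\widehat\eta-\eta_\lambda)+\widehat Ca=m_n/\lambda-(\widehat C-C)h_\lambda.$$
Take squared $\widehat C^\dagger$-norms on both sides. The cross term $2\langle\widehat\eta-\eta_\lambda,a\rangle$ is nonnegative by monotonicity of $\partial R$. Hence
$$\max\{\|\widehat\eta-\eta_\lambda\|,\ \|a\|_C\}\le\frac{\|m_n\|/\lambda+2\Delta_n\|\eta_0\|}{1-\Delta_n}.$$

Fix $\delta'\in(\varsigma/\Lambda,\delta)$. By this bound, there are $\bar\Delta,\lambda_1>0$ such that the conditions
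$$\Delta_n\le\bar\Delta,\qquad\|m_n\|\le\delta'\lambda,\qquad\lambda\le\lambda_1$$
imply $\Omega(\widehat\eta-\eta_0)<\delta$ and $\|\widehat w-w_0\|_C\le\lambda(2\|\eta_0\|+\delta)\le t_0$. By Lemma 1, they imply (1).

Almost surely $\Delta_n\to0$, by the strong law of large numbers. The finite-dimensional Hartman–Wintner law gives
$$\limsup_n\|m_n\|\sqrt{n/(2\log\log n)}=\varsigma<\delta'\Lambda\quad\text{almost surely}.$$
This proves (i). For (ii), apply Markov's inequality with $\mathbb E\|m_n\|^2=O(1/n)$ and $\mathbb E\Delta_n^2=O(1/n)$, and use $\lambda\le\lambda_1$. ∎

### A.5 Proof of Theorem 2

**The population problem.** The map $\xi\mapsto x$ is block triangular. Its diagonal blocks are multiples of the identity, with factors in $[2^{-1/2},1]$, and its two nonzero off-diagonal blocks have norm at most $1$. This bounds the spectrum of $C$ above and below.

Next, $C\mathbf 1_S=\mathbf 1_{S\cup D}\in K$, and $\mathbf 1_S$ is orthogonal to $K-\mathbf 1_{S\cup D}$. Hence $\eta_0=\mathbf 1_{S\cup D}$ and $\|\eta_0\|_{C^{-1}}^2=s$. Property (1) says that $\widehat w_S>0$, $\widehat w_D\ge0$ and all other entries vanish.

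**The only possible residual.** Let $X$ and $\Xi$ be the sample matrices of $x$ and $\xi$, and let $e=(\epsilon_i/\lambda)_i$. When the polyhedron
$$\mathcal P=\{q\in\mathbb R^n:\Xi_S^\top q=n\mathbf 1,\ \Xi_D^\top q\le0\}$$
is nonempty, let $q$ be the projection of $e$ onto it. With $\phi=\Xi_D^\top q/n$, this point of $\mathcal P$ is characterized by the existence of $u,v$ such that
$$q=e-\Xi_Su-\Xi_Dv,\qquad v\ge0,\qquad\langle v,\phi\rangle=0.\tag{9}$$
Put $\widetilde\eta=X^\top q/n$ and $Z=\max_{j\in O\cup\{*\}}|\widetilde\eta_j|$. Then $\widetilde\eta_S=\mathbf 1$ and $\widetilde\eta_D=\mathbf 1+b\phi$.

For $h$ supported on $S\cup D$, we have $Xh=\Xi_Su+\Xi_Dv$ under the correspondence
$$h_D=v/b,\qquad h_S=u-\frac{\langle\mathbf 1,v\rangle}{bs}\mathbf 1.\tag{10}$$
If a solution $w_0+\lambda h$ satisfies (1), its optimality conditions show that $e-Xh$ lies in $\mathcal P$ and satisfies (9). Thus **(1) requires $\mathcal P\neq\emptyset$ and $Z\le1$**. Note also that $q$ is independent of $\Xi_O$ and $\Xi_*$.

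By passing to subsequences, it suffices to treat the following two ranges of $n$ separately.

**The range $n\le s\sqrt{\log p}$.** This occurs only in part (i). If $\mathcal P\ne\emptyset$, then $ns=\langle\Xi_S\mathbf 1,q\rangle$, so
$$n/\|q\|\le\|\Xi_S\mathbf 1\|/s=O_P\big((\log p)^{1/4}\big).$$
Given $q$, the vector $\widetilde\eta_O$ has at least $p/2$ independent centered Gaussian entries of standard deviation $\|q\|/n$. Hence $\mathbb P(\mathcal P\neq\emptyset,\ Z\le1)\to0$.

**The range $n>s\sqrt{\log p}$.** Now $n/s\to\infty$, and $\mathcal P\ne\emptyset$ almost surely for large $s$. Let $Q$ project onto $(\operatorname{Im}\Xi_S)^\perp$. By (9),
$$q=q_0-Q\Xi_Dv,\qquad q_0=Qe+n\,\Xi_S(\Xi_S^\top\Xi_S)^{-1}\mathbf 1.$$
Put $W=\Xi_D^\top Q\Xi_D/n$ and $\theta=\|q_0\|/n$. Standard bounds on Gaussian singular values show that $\|\Xi_S^\top\Xi_S/n-I\|$ and $\|W-I\|$ are $O_P(\sqrt{s/n})$. The two terms of $q_0$ are orthogonal, so
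$$\theta=(1+o_P(1))\,\tau/\sqrt n.$$

Since $q_0$ is independent of $\Xi_D$, we can write $\phi=\theta g-Wv$ with $g$ standard Gaussian in $\mathbb R^d$. Complementarity gives $\langle Wv,v\rangle=\theta\langle g,v\rangle$, hence $\|v\|=O_P(\theta\sqrt d)$. It also gives $\phi=\min(\phi+v,0)$ coordinatewise. As $\phi+v=\theta g+(I-W)v$, we obtain
$$\|\phi-\theta\min(g,0)\|=o_P(\theta\sqrt d).\tag{11}$$
Moreover $\|q-q_0\|/n=(\langle Wv,v\rangle/n)^{1/2}=o_P(\theta)$.

Using (11), $\mathbb E\min(g_1,0)=-1/\sqrt{2\pi}$ and the independence noted above,
$$\widetilde\eta_*=\frac{\langle\mathbf 1,\phi\rangle}{\sqrt{2d}}+\frac{\Xi_*^\top q}{\sqrt2\,n}=-\theta\Big(\sqrt{\tfrac d{4\pi}}+o_P(\sqrt d)+O_P(1)\Big),$$
$$\|\widetilde\eta_O\|_\infty=(1+o_P(1))\,\theta\sqrt{2\log p}.$$
Since $\log p\to\infty$, it follows that
$$Z=(1+o_P(1))\sqrt{n^\star/n}.$$
This completes the proof of (i).

**Sufficiency.** Under the assumptions of (ii), $Z<1$ and $\theta\sqrt{2\log p}\le1$ with probability tending to $1$, and $\theta\sqrt d=O_P(1)$. By (11), $\|\phi\|_\infty\le1+o_P(1)$. So $\widetilde\eta_D\in(-1,1]^d$ with probability tending to $1$.

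Define $h$ by (10). It remains to check that $w_0+\lambda h$ is positive on $S$. We have
$$u=(\Xi_S^\top\Xi_S)^{-1}\big[\Xi_S^\top(e-\Xi_Dv)-n\mathbf 1\big],$$
and therefore
$$\|u+\mathbf 1\|=O_P\Big(\frac\sigma\lambda\sqrt{\frac sn}+\theta\sqrt d+\frac s{\sqrt n}\Big)=O_P(\theta\sqrt s).$$
The law of $u$ is invariant under the orthogonal maps of $\mathbb R^s$ that fix $\mathbf 1$. Its component orthogonal to $\mathbf 1$ thus has a uniformly distributed direction, which yields
$$\|u+\mathbf 1\|_\infty=O_P(\theta\sqrt{\log s})=O_P(1).$$
By (10), $\|h_S\|_\infty=O_P(1)$. Positivity follows from $\lambda=o(\min_{j\in S}w_{0,j})$.

So, with probability tending to $1$, $\widetilde\eta\in\partial\|\cdot\|_1(w_0+\lambda h)$, and this point is a solution satisfying (1). All solutions have the same residual. Since $Z<1$ and $X_{S\cup D}$ is injective, the solution is unique. ∎

### A.6 The constants of Section 5

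In the original primal coordinates, take $\Omega'=\sqrt{c_0}\,\Omega$. For both regularizers, $\Omega'\le\|\cdot\|_C$ and $\mathbb E\,\Omega'(C^{-1/2}g)\le\omega$, as required.

We must check (A1) and (A2) for every $\bar h$ normal to $K$ at $\eta_0$ with $\Omega(\bar h)\le4\Omega(h_0)+\delta/\sqrt{c_0}$. For such $\bar h$, the directional derivative is $R'(w_0;\bar h)=\langle\eta_0,\bar h\rangle$.

Any $w$ in (A2) satisfies $\Omega(w-w_0)<\lambda H\le w_{\min}$. So the signs of $w_0$ persist on its support, respectively the rank does not drop. This proves (A2). We check (A1) with $a_0=0$.

**The $\ell_1$ norm.** Since $\lambda\|\bar h\|_\infty\le w_{\min}$, we have $\Phi_\lambda(\bar h)=0$, which gives (A1).

To prove (6), let $S=\operatorname{supp}w_0$ and $a\in\Gamma$. Then $a_S=0$, while $h_0$ vanishes outside $J$ and $a_jh_{0,j}\le0$ on $J\setminus S$. Hence
$$\sum_{j\in J\setminus S}|a_j||h_{0,j}|=\langle C^{-1}\eta_0,a\rangle\le\delta.$$
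The restriction $a'$ of $a$ to the indices of $J\setminus S$ with $|h_{0,j}|\ge m$ thus satisfies $\|a'\|_1\le\delta/m$.

Work in the $C^{-1}$ inner product. Let $\Pi$ project onto the orthogonal complement of $V=\{v:v_J=0\}$. Let $U$ be the image under $\Pi$ of the span of the other $d_m$ coordinate vectors indexed by $J\setminus S$. Then
$$a=\Pi a=P_Ua+(\Pi-P_U)a'.$$
The first term contributes at most $\sqrt{d_m}$ to $\gamma$. The second contributes at most $(\delta/m)\,\mathbb E\|C^{-1/2}g\|_\infty$. This gives (6).

**The nuclear norm.** Let $w_0=U\Sigma W^\top$ be a thin singular value decomposition, and put $Y=\lambda\bar h$. Define
$$F_1=YW\Sigma^{-1/2},\qquad F_2=(I-WW^\top)Y^\top U\Sigma^{-1/2},\qquad Y_\perp=(I-UU^\top)Y(I-WW^\top).$$
Then
$$w_0+Y=(U\Sigma^{1/2}+F_1)(W\Sigma^{1/2}+F_2)^\top-F_1F_2^\top+Y_\perp.$$
Apply $\|A_1A_2^\top\|_*\le\frac12(\|A_1\|_F^2+\|A_2\|_F^2)$ to the two products:
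$$\|w_0+Y\|_*\le\|w_0\|_*+\operatorname{tr}(U^\top YW)+\|Y_\perp\|_*+\|F_1\|_F^2+\|F_2\|_F^2.$$
The second and third terms on the right add up to $R'(w_0;Y)$. Therefore, for $\lambda\le\lambda_0$,
$$\Phi_\lambda(\bar h)\le\frac{2s\lambda H^2}{w_{\min}}\le\frac{\delta^2}{400},$$
which is (A1). ∎
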